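# The Cost of Synthetic Curves: Exact Wasserstein Limits and Optimal Allocation for Data Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $m$ synthetic curves are added to the $n$ real curves from which they were learned. How closely can the pooled sample imitate $N=n+m$ real curves, for all stable learners at once? Existing bounds charge $m/N$ times the Wasserstein error of the generator. We determine the minimax cost. In regular one-parameter models on any Polish space, it is asymptotically $\sqrt{2/\pi}$ times the largest amount, over 1-Lipschitz features, by which the Cramér–Rao standard error from $n$ curves exceeds the standard error of the mean of $N$ curves. With $p$ parameters the formula holds within a factor $p$. A randomized class-allocation rule attains it. The cost is sublinear in $m/N$ exactly when no nonzero score is Lipschitz, and the maximum likelihood generator is then suboptimal by an unbounded factor. For diffusion paths the cost scales as $(m/N)^{3/2}$. Without a model, the linear bound has the right order.

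*Keywords:* Cramér–Rao bound; Functional data analysis; Sample amplification; Synthetic data augmentation; Wasserstein distance.

## 1 Introduction

When curves are expensive to record, synthetic curves are asked to stand in for those that were never collected. The natural benchmark for $n$ real and $m$ synthetic curves is therefore a real sample of size $N=n+m$.

Several recent guarantees make comparisons of this kind. Shen, Liu and Shen (2024) and Zheng, Wu and Li (2023) control downstream risk through the total variation error of the generator. Tian and Shen (2026) study how to divide synthetic observations among classes. Qi, Dai and Zhu (2026) point out that total variation degenerates for curves, and work with the Wasserstein distance $W_1$ and with *stable* learners, whose risk is Lipschitz in the training curves. Applied to the pooled sample, the coupling behind their Lemma 3.1 bounds the change in risk by

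$$\frac mN\,\mathbb E\,W_1(\widetilde F,F),\tag{1}$$

where $F$ is the true law and $\widetilde F$ the generated one. The same product defines their generation-error index and appears in Abeykoon, Muia and Goldstein (2026).

A second line of work asks for the best possible conversion of $n$ observations into $N$. In total variation this is the deficiency problem of Le Cam (1974) and Mammen (1986), whose answer in finite-dimensional models has order $m/n$. Axelrod et al. (2020, 2024) call it sample amplification and determine the role of the dimension, and Feldman et al. (2026) develop and apply $\chi^2$ guarantees. These criteria ignore the metric on the observations. To our knowledge, the optimal conversion for stable learners has not been determined.

Bound (1) suggests that cost is proportional to the synthetic fraction and that the most accurate generator is the one to use. It has no matching lower bound, however, and it discards the dependence between the generator and the real curves. We ask what the smallest cost is, which procedure attains it, and when these two suggestions are correct. The main difficulty is that the cost has order $n^{-1/2}$, far below the $W_1$ distance between two independent samples of curves. We handle this by grouping curves into classes and coupling the class counts.

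There are four contributions.

(i) *Method.* We allocate class-conditional synthetic curves so that they cancel the sampling fluctuations of the real curves and replace them with designed noise.

(ii) *Minimax theory.* For regular one-parameter models we find the exact asymptotic cost and show that this allocation attains it. For $p$ parameters we find the cost within a factor $p$.

(iii) *A dichotomy.* The optimal cost is linear in $m/N$ if some nonzero score is Lipschitz, and sublinear otherwise. Efficient generators always pay a linear cost.

(iv) *Rates for curves.* We obtain a finite-sample identity for Gaussian curves, the exponent $3/2$ for diffusions, and the order of the cost for nonparametric classes.

Section 2 defines the criterion and the allocation rule. Section 3 states the theorems, Section 4 applies them to three models of curves, and Section 5 discusses their limits. All proofs are in the appendices.

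## 2 Methodology

### 2.1 Mechanisms and the Generational Gap

**Setting.** Curves take values in a Polish space $(\mathcal Z,d)$, such as $L^2([0,1])$ or its product with a label set. Write $Z^{(n)}$ for $n$ i.i.d. draws from $F$. On $\mathcal Z^N$ put

$$\bar d(w,w')=\frac1N\sum_{i=1}^Nd(w_i,w_i'),$$

and let $\overline W$ be the corresponding Wasserstein-1 distance. A learner enters only through its risk $g(w)$ under $F$ after training on $w$. It is *stable* if $g$ is 1-Lipschitz for $\bar d$. This is Assumption 3.4 of Qi, Dai and Zhu (2026) with $\kappa=L=1$.

**Cost.** A *mechanism* is a randomized map $T:\mathcal Z^n\to\mathcal Z^N$. Its gap is

$$\mathrm{Gr}(T,F)=\sup_{g\text{ stable}}\big|\mathbb Eg(T(Z^{(n)}))-\mathbb Eg(Z^{(N)})\big|=\overline W\big(\mathrm{Law}(T(Z^{(n)})),F^{\otimes N}\big).$$

The second equality is Kantorovich–Rubinstein duality, and restricting to bounded $g$ does not change the supremum. For a model $\mathcal F$, the *minimax cost* is

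$$A_{n,m}=\inf_T\sup_{F\in\mathcal F}\mathrm{Gr}(T,F).$$

**Generators.** A *generator mechanism* fits a law $\widetilde F$ to $Z^{(n)}$, possibly with randomization. It appends $m$ conditionally i.i.d. draws from $\widetilde F$ to the real curves and shuffles the result. Let $A^{\rm gen}_{n,m}\ge A_{n,m}$ be the minimax cost over such mechanisms. Coupling each synthetic curve with a fresh real one shows that their gap is at most (1).

### 2.2 Classes and Class-Conditional Laws

Let $\mathcal F=\{F_\theta:\theta\in\Theta\}$ with $\Theta\subset\mathbb R^p$ be a smooth model, defined also on a slightly larger set $\Theta^+$ (Assumption 3.1). Fix a dense sequence $z_1,z_2,\dots$ in $\mathcal Z$, and let $\mathcal L$ be the set of 1-Lipschitz functions with $f(z_1)=0$.

Given $K$, let $[z]$ be the point among $z_1,\dots,z_K$ nearest to $z$, with ties broken by index. The classes are $C_k=\{z:[z]=z_k\}$. Classes of probability zero are omitted from all vectors and matrices. Put $\pi_k(\theta)=F_\theta(C_k)$ and $F_{\theta,k}=F_\theta(\cdot\mid C_k)$. With $\dot\pi$ the Jacobian of $\pi=\pi(\theta)$, define

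$$D_\theta=\operatorname{diag}\pi,\qquad\Sigma_\theta=D_\theta-\pi\pi^\top,\qquad I^K_\theta=\dot\pi^\top D_\theta^{-1}\dot\pi,\qquad B_\theta=\dot\pi\,(I^K_\theta)^{-1/2}.$$

The matrix $I^K_\theta$ is invertible for large $K$ (Lemma A.2).

For $f\in\mathcal L$ write $\mathbf f=(f(z_k))_k$, and set $\|x\|_*=\sup_{f\in\mathcal L}\mathbf f^\top x$. If the entries of $x$ sum to zero, this is the cost of transporting its positive part to its negative part. Euclidean norms are written $|\cdot|$.

Let $\xi$ be standard normal in $\mathbb R^p$. For $t\in[0,1]$, let $J_{\theta,t}$ minimize

$$\mathbb E\big\|(B_\theta-t\Sigma_\theta^{1/2}J)\xi\big\|_*+K^{-1}\operatorname{tr}(J^\top J)\tag{2}$$

over $K\times p$ matrices of operator norm at most one. The objective is strictly convex in $J$ and jointly continuous. Hence $J_{\theta,t}$ is unique and continuous in $(\theta,t)$.

### 2.3 Randomized Balancing

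The rule has a *quota version*, with $t=\sqrt{n/N}$, and a *generator version*, with $t=n/N$.

**Algorithm 1 (randomized balancing).**

1. Compute the class frequencies $\widehat\pi$ of the real curves. Let $\widehat\theta$ maximize $\sum_k\widehat\pi_k\log\pi_k(\theta)$ over $\Theta^+$.
2. Draw an independent standard normal vector $\zeta$. With $J=J_{\widehat\theta,t}$, set
$$q=\pi(\widehat\theta)+t\,n^{-1/2}\,\Sigma_{\widehat\theta}^{1/2}(\mathrm{Id}-JJ^\top)^{1/2}\zeta .$$
3. Set $a=q+\frac nm(q-\widehat\pi)$, whose entries sum to one. If an entry is negative, use $a=\pi(\widehat\theta)$ instead.
4. In the quota version, round $ma$ to integers $m_k$ with sum $m$ and $|m_k-ma_k|<1$. In the generator version, draw $(m_k)$ from the multinomial law with parameters $m$ and $a$.
5. Draw $m_k$ curves from $F_{\widehat\theta,k}$ for each $k$, add them to the real curves, and shuffle.

Both versions leave the real curves untouched. The second is the generator mechanism with $\widetilde F=\sum_ka_kF_{\widehat\theta,k}$.

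Step 3 is the balancing allocation used for imbalanced labels by Tian and Shen (2026) and Qi, Dai and Zhu (2026, Section 3.4). It is also related to calibration in survey sampling (Deville and Särndal, 1992). Here the classes are artificial and the target $q$ is random, with a covariance chosen through (2).

## 3 Theoretical Results

Theorems 3.1 and 3.2 treat regular parametric models at a fixed synthetic fraction. Theorems 3.3 and 3.4 cover every volume $m\ge1$, for Gaussian and nonparametric models respectively. Throughout, $c_0=\sqrt{2/\pi}$.

### 3.1 Setting and the Cost Profile

**Assumption 3.1.** The set $\Theta\subset\mathbb R^p$ is compact and convex with nonempty interior. On an open set containing $\Theta$:

(a) $F_\theta$ has density $r_\theta^2$ with respect to a $\sigma$-finite measure $\mu$, where $r_\theta>0$ and $\theta\mapsto r_\theta\in L^2(\mu)$ is injective and continuously differentiable;

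(b) the score $S_\theta=2\dot r_\theta/r_\theta$ has nonsingular covariance $I_\theta$;

(c) $\mathbb E_\theta\,d(Z,z_1)^2$ is finite and continuous in $\theta$.

We take $\Theta^+$ to be a compact convex neighborhood of $\Theta$ inside this open set. Define

$$\sigma_\theta(f)=(\operatorname{Var}_\theta f)^{1/2},\qquad\tau_\theta(f)=\big|I_\theta^{-1/2}\,\mathbb E_\theta[fS_\theta]\big| .$$

For estimating $\mathbb E_\theta f$ from $n$ curves, $\sigma_\theta(f)/\sqrt n$ is the standard error of the sample mean and $\tau_\theta(f)/\sqrt n$ is the Cramér–Rao standard error. Also $\tau_\theta(f)$ is the norm of the projection $\Pi_\theta f$ of $f$ onto the space of *scores* $\{v^\top S_\theta:v\in\mathbb R^p\}$ in $L^2(F_\theta)$. In particular $\tau_\theta\le\sigma_\theta$.

The *cost profile* is

$$\Psi_\theta(t)=\sup_{f\in\mathcal L}\big\{\tau_\theta(f)-t\,\sigma_\theta(f)\big\},\qquad0\le t\le1 .$$

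It is convex and nonincreasing, with $\Psi_\theta(1)=0$.

### 3.2 Augmentation: The Minimax Cost

**Theorem 3.1.** *Suppose Assumption 3.1 holds and $n/N\to\rho\in(0,1)$.*

**(a) Lower bound.** *For all mechanisms $T_n$, every $\theta\in\Theta$ and every neighborhood $O$ of $\theta$,*
$$\liminf_n\sqrt n\sup_{\theta'\in O\cap\Theta}\mathrm{Gr}(T_n,F_{\theta'})\ge c_0\Psi_\theta(\sqrt\rho).$$

**(b) Quota version.** *If $K=K_n\to\infty$ slowly enough, the quota version of Algorithm 1 satisfies, uniformly in $\theta\in\Theta$,*
$$\sqrt n\,\mathrm{Gr}(T_n,F_\theta)\le p\,c_0\Psi_\theta(\sqrt\rho)+o(1).$$

**(c) Generator version.** *The generator version satisfies the same bound with $\Psi_\theta(\rho)$ in place of $\Psi_\theta(\sqrt\rho)$.*

*In particular, for $p=1$,*

$$A_{n,m}=\sqrt{\frac2\pi}\;\max_{\theta\in\Theta}\;\sup_{f\in\mathcal L}\left\{\frac{\tau_\theta(f)}{\sqrt n}-\frac{\sigma_\theta(f)}{\sqrt N}\right\}+o(n^{-1/2}).\tag{3}$$

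Part (a) records a simple obstruction: the mean of $f$ over the pooled sample is an estimator based on $n$ curves, so it cannot beat the information bound. Part (b) shows that for $p=1$ there is no other obstruction. One pooled sample serves every stable learner, however nonlinear, at the cost already forced by sample means. The rule attains the local lower bound at every $\theta$ simultaneously, so mechanisms that alter the real curves have no asymptotic advantage.

### 3.3 When the Cost Is Linear

Let $\mathcal A(\rho)$ and $\mathcal A^{\rm gen}(\rho)$ be the upper limits of $\sqrt nA_{n,m}$ and $\sqrt nA^{\rm gen}_{n,m}$ along $m=\lceil n(1-\rho)/\rho\rceil$. Define

$$\Lambda_\theta=\sup\{\sigma_\theta(f):f\in\mathcal L,\ f-\mathbb E_\theta f\text{ is almost surely a score}\}.$$

Thus $\Lambda_\theta>0$ exactly when some nonzero score has a Lipschitz version.

Call a sequence of generators *efficient at* $\theta$ if, for every bounded Lipschitz $f$,

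$$\sqrt n\int f\,d(\widetilde F-F_\theta)=n^{-1/2}\sum_{i=1}^n\Pi_\theta f(Z_i)+o_P(1).$$

By the delta method, this holds for $\widetilde F=F_{\widetilde\theta}$ whenever $\widetilde\theta$ is an asymptotically efficient estimator, such as the maximum likelihood estimator under the usual conditions.

**Theorem 3.2.** *Suppose Assumption 3.1 holds.*

**(a) Dichotomy.** *As $t\uparrow1$, the ratio $\Psi_\theta(t)/(1-t)$ decreases to $\Lambda_\theta$. Consequently:*

- *if $\Lambda_\theta>0$ for some $\theta\in\Theta$, then $\mathcal A(\rho)\asymp\mathcal A^{\rm gen}(\rho)\asymp1-\rho$ on $(0,1)$;*
- *otherwise $\mathcal A(\rho)\le\mathcal A^{\rm gen}(\rho)=o(1-\rho)$ as $\rho\uparrow1$.*

**(b) Bound (1) is at least linear.** *If $n/N\to\rho\in(0,1)$, every sequence of generators satisfies*
$$\liminf_n\sqrt n\,\sup_{\theta\in\Theta}\frac mN\mathbb E_\theta W_1(\widetilde F,F_\theta)\ge c_0(1-\rho)\max_{\theta\in\Theta}\Psi_\theta(0)>0 .$$

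**(c) Efficient generators pay a linear cost.** *For each $\theta$ there is $b_\theta>0$, not depending on $\rho$, such that every generator mechanism that is efficient at $\theta$ satisfies*
$$\liminf_n\sqrt n\,\mathrm{Gr}(T_n,F_\theta)\ge b_\theta(1-\rho)\qquad\text{when }n/N\to\rho\in(0,1).$$

In the second case of (a), the best value of (1) and the actual gap of an efficient generator both exceed the optimum by a factor that diverges as the synthetic fraction decreases. The improvement is available within the usual pipeline of i.i.d. draws from a fitted law, but the fitted law has to be an inefficient estimate of $F_\theta$.

**Remark 3.1.** No information is created. When no score is Lipschitz, every mean of a Lipschitz feature wastes part of the information in the sample. A mechanism that knows the model can recover that part and spend it on additional curves.

### 3.4 Results at Every Volume

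Let $H$ be a separable Hilbert space and $C$ an injective trace-class covariance operator. Let $\mathcal B=\{C^{1/2}y:\|y\|\le1\}$ be the unit ball of its Cameron–Martin space.

**Theorem 3.3.** *Let $\mathcal F=\{\mathcal N(\theta u,C):\theta\in\mathbb R\}$, where $\|C^{-1/2}u\|=1$. For all $n,m\ge1$,*

$$A_{n,m}=\frac{c_0}{\sqrt n}\operatorname{dist}_H\!\Big(u,\sqrt{n/N}\,\mathcal B\Big),\qquad\inf_{\widetilde F}\sup_\theta\mathbb E_\theta W_1(\widetilde F,F_\theta)=\frac{c_0\|u\|}{\sqrt n}.$$

The optimal mechanism redraws Gaussian residuals, as in Axelrod et al. (2024), and adds a designed noise to the mean. Choosing a noise to convolve with is the classical way to compare translation experiments (Torgersen, 1972). The resulting projection is akin to the convex-order projections of Alfonsi, Corbetta and Jourdain (2020).

The last theorem shows that sublinear cost requires a model.

**Theorem 3.4.** *Let $\mathcal F$ contain all laws on a compact set whose covering numbers $M(\varepsilon)$ satisfy $\log M(\varepsilon)\asymp\varepsilon^{-1/\alpha}$ as $\varepsilon\to0$. For all large $n$, uniformly in $m\ge1$,*

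$$A_{n,m}\asymp A^{\rm gen}_{n,m}\asymp\frac mN(\log n)^{-\alpha}.$$

An $\alpha$-Hölder ball in $L^2([0,1])$ is an example. Logarithmic rates for estimating a law on a function space are known (Lei, 2020). The theorem says that even the first synthetic curve is charged the full estimation error.

## 4 Analyses of Three Models

Distances in this section are in $L^2([0,1])$. The calculations are in Appendix C.

### 4.1 Brownian Motion with Drift

**Corollary 4.1.** *For standard Brownian motion with unknown constant drift $\theta\in\mathbb R$, as $m/N\to0$,*

$$A_{n,m}\sim\sqrt{\frac8{27\pi n}}\,\Big(\frac mN\Big)^{3/2}.$$

*The smallest worst-case value of (1) is $\sqrt{2/(3\pi n)}\;m/N$.*

One synthetic curve therefore costs order $n^{-2}$, where (1) gives $n^{-3/2}$.

The exponent has a simple interpretation. Put $\delta=m/N$ and cut the last stretch of length $\delta$ from each real path. The removed increments can be joined into $m$ new paths of length $1-\delta$. Only the final stretches of the $N$ paths remain to be simulated, and a drift error of $n^{-1/2}$ on such a stretch moves a path by order $n^{-1/2}\delta^{3/2}$.

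### 4.2 Diffusion Paths

**Corollary 4.2.** *Let $dX_s=\theta^\top b(X_s)\,ds+dW_s$ on $[0,1]$ with $X_0=0$, where $b_1,\dots,b_p$ are linearly independent, bounded, and have two bounded continuous derivatives. Let $\Theta$ be compact and convex with nonempty interior. Then Assumption 3.1 holds, and as $\rho\uparrow1$,*

$$\mathcal A(\rho)\asymp\mathcal A^{\rm gen}(\rho)\asymp(1-\rho)^{3/2}.$$

By Theorem 3.2(c), simulating from the efficiently fitted equation costs at least order $1-\rho$.

### 4.3 An Unknown Covariance Scale

Qi, Dai and Zhu (2026) motivate $W_1$ through the family $\mathcal N(0,cC)$. Let $C$ have eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$, and let $C^{(L)}$ retain the first $L$ of them.

**Corollary 4.3.** *For $F_\theta=\mathcal N(0,e^{2\theta}C^{(L)})$,*

$$\frac{\Psi_\theta(\sqrt\rho)}{\Psi_\theta(0)}\le\frac1{c_0}\Big(\sum_{i>\rho L}\frac{\lambda_i}{\lambda_1}\Big)^{1/2}.$$

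The right side tends to zero as $L\to\infty$ for every fixed $\rho$. By (3) and Theorem 3.2(b), bound (1) can thus exceed the minimax cost by an arbitrarily large factor even at volumes such as $m=20n$.

## 5 Discussion

For stable learners, the cost of synthetic curves is governed by how well Lipschitz features capture the score of the model. The $W_1$ error of the best generator corresponds to one endpoint of the profile $\Psi_\theta$, and a small synthetic fraction corresponds to the other. Dependence between real and synthetic curves, which earlier analyses work around, is what allows the optimum to be reached.

The results have limits. For $p>1$ a factor $p$ separates the bounds of Theorem 3.1, although the dichotomy and the exponents are unaffected. That theorem is asymptotic and gives no explicit rate for $K_n$, so we make no claim about Algorithm 1 in small samples. The gains also rely on a correct model. The exact constant for $p>1$ and the effect of misspecification remain open.

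## Overview of the Appendices

- **Appendix A** collects the auxiliary results.
- **Appendix B** proves Theorems 3.1–3.4.
- **Appendix C** proves Corollaries 4.1–4.3.

## A Auxiliary Results

Assumption 3.1 is in force in this appendix, and $\theta$ ranges over $\Theta^+$. We use repeatedly that bounded Lipschitz functions are dense in $L^2(F_\theta)$.

**Lemma A.1.**

(a) *If $0\le\chi_j\le1$ and $\chi_j\to0$ pointwise, then $\sup_\theta\mathbb E_\theta[d(Z,z_1)^2\chi_j(Z)]\to0$.*

(b) *If $f$ is bounded or belongs to $\mathcal L$, then $\nabla_\theta\mathbb E_\theta f=\mathbb E_\theta[fS_\theta]$.*

(c) *The quantities $\mathbb E_\theta f$, $\mathbb E_\theta[fS_\theta]$, $\sigma_\theta(f)$ and $\tau_\theta(f)$ are bounded and continuous in $\theta$, uniformly in $f\in\mathcal L$. Hence $\Psi_\theta(t)$ is jointly continuous.*

*Proof.* If $\theta_j\to\theta$, every subsequence has a further subsequence along which $r_{\theta_j}\to r_\theta$ almost everywhere. The norms of $d(\cdot,z_1)r_{\theta_j}$ converge by Assumption 3.1(c). The Riesz–Scheffé lemma therefore shows that $\theta\mapsto d(\cdot,z_1)r_\theta$ is continuous in $L^2(\mu)$. Its image is compact, and (a) follows from dominated convergence on a finite net.

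Since $|f|\le d(\cdot,z_1)$ on $\mathcal L$, the maps $\theta\mapsto fr_\theta$ are bounded and equicontinuous in $L^2(\mu)$. Part (b) follows from

$$\mathbb E_{\theta'}f-\mathbb E_\theta f=\langle fr_{\theta'}+fr_\theta,\;r_{\theta'}-r_\theta\rangle .$$

Part (c) follows from $\mathbb E_\theta f=\langle fr_\theta,r_\theta\rangle$, $\mathbb E_\theta f^2=\|fr_\theta\|^2$ and $\mathbb E_\theta[fS_\theta]=2\langle fr_\theta,\dot r_\theta\rangle$. ∎

Define

$$\varepsilon_K^2=\sup_\theta\mathbb E_\theta\,d(Z,[Z])^2,\qquad\Psi^K_\theta(t)=\sup_{f\in\mathcal L}\big\{|B_\theta^\top\mathbf f|-t|\Sigma_\theta^{1/2}\mathbf f|\big\}.$$

**Lemma A.2.** *As $K\to\infty$:*

(a) $\varepsilon_K\to0$;

(b) *$I^K_\theta\to I_\theta$ and $\Psi^K_\theta(t)\to\Psi_\theta(t)$, uniformly in $\theta$ and $t$;*

(c) *for each large $K$ there is $c_K>0$ such that $|\pi(\theta)-\pi(\theta')|\ge c_K|\theta-\theta'|$ for all $\theta,\theta'$.*

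*Proof.* (a) We have $d(z,[z])\le d(z,z_1)$ and $d(z,[z])\to0$. Apply Lemma A.1(a).

(b) For $f\in\mathcal L$ put $f_K(z)=f([z])$. Then

$$\|f-f_K\|_{L^2(F_\theta)}\le\varepsilon_K,\qquad\dot\pi^\top\mathbf f=\mathbb E_\theta[f_KS_\theta],\qquad|\Sigma_\theta^{1/2}\mathbf f|=\sigma_\theta(f_K).\tag{A.1}$$

The matrix $I^K_\theta$ is the covariance of $\mathbb E_\theta[S_\theta\mid[Z]]$, so $I^K_\theta\preceq I_\theta$. Take any subsequence along which $\theta_K\to\theta$ and unit vectors $v_K\to v$. For $f\in\mathcal L$ with $\sigma_\theta(f)>0$, Cauchy–Schwarz, (A.1) and Lemma A.1(c) give

$$v_K^\top I^K_{\theta_K}v_K\ge\frac{(v_K^\top\mathbb E_{\theta_K}[f_KS_{\theta_K}])^2}{\sigma_{\theta_K}(f_K)^2}\longrightarrow\frac{(v^\top\mathbb E_\theta[fS_\theta])^2}{\sigma_\theta(f)^2}.$$

By density, the supremum of the limit over $f$ is $v^\top I_\theta v$. Compactness now gives uniform convergence of $I^K_\theta$. That of $\Psi^K_\theta$ follows from (A.1).

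(c) We first show that $\pi$ is injective for large $K$. Otherwise, along a subsequence, there are $\theta_K\ne\theta_K'$ with equal class probabilities. We may assume that $\theta_K\to\theta$, $\theta'_K\to\theta'$ and $v_K=(\theta_K'-\theta_K)/|\theta_K'-\theta_K|\to v$.

For $f\in\mathcal L$ we have $\mathbb E_{\theta_K}f_K=\mathbb E_{\theta_K'}f_K$. In the limit $\mathbb E_\theta f=\mathbb E_{\theta'}f$ for all $f\in\mathcal L$, so $\theta=\theta'$. By Rolle's theorem, $v_K^\top\mathbb E_\vartheta[f_KS_\vartheta]=0$ at some $\vartheta$ between $\theta_K$ and $\theta_K'$. In the limit $\mathbb E_\theta[f\,v^\top S_\theta]=0$ for all $f\in\mathcal L$, which contradicts the nonsingularity of $I_\theta$.

For large $K$, then, $\pi$ is an injective $C^1$ map on a compact convex set, and its derivative is injective by (b). This gives (c). ∎

The next lemma converts the bound on each feature separately into one noise design that serves all features.

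**Lemma A.3.** *For large $K$, the matrix $J=J_{\theta,t}$ satisfies*

$$\mathbb E\|(B_\theta-t\Sigma_\theta^{1/2}J)\xi\|_*\le p\,c_0\Psi^K_\theta(t)+p/K .$$

*Proof.* Drop the subscript $\theta$. The set $\mathcal L_K=\{\mathbf f:f\in\mathcal L\}$ is a symmetric convex polytope. Let $\mathcal Y$ be the convex set of matrices $\mathbb E[y(\xi)\xi^\top]$ with $y:\mathbb R^p\to\mathcal L_K$ measurable. Maximizing separately for each value of $\xi$ gives $\mathbb E\|M\xi\|_*=\sup_{Y\in\mathcal Y}\operatorname{tr}(Y^\top M)$ for every $K\times p$ matrix $M$. By the minimax theorem,

$$\min_{\|J\|\le1}\mathbb E\|(B-t\Sigma^{1/2}J)\xi\|_*=\sup_{Y\in\mathcal Y}\big\{\operatorname{tr}(Y^\top B)-t\|\Sigma^{1/2}Y\|_{\rm nuc}\big\},$$

where $\|\cdot\|_{\rm nuc}$ is the sum of the singular values.

Fix $Y$, and let $v_1,\dots,v_p$ be an orthonormal basis of right singular vectors of $\Sigma^{1/2}Y$. The expression in braces is at most

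$$\sum_{i=1}^p\big\{|B^\top Yv_i|-t|\Sigma^{1/2}Yv_i|\big\}.$$

Since $\mathbb E|\xi^\top v_i|=c_0$, convexity and symmetry give $Yv_i=\mathbb E[y(\xi)\,\xi^\top v_i]\in c_0\mathcal L_K$. Each summand is therefore at most $c_0\Psi^K_\theta(t)$. The penalty in (2) adds at most $p/K$. ∎

For a probability vector $y$ with $Ny$ integer, let $P_y$ be the law of a shuffled list of independent curves, $Ny_k$ of which are drawn from $F_{\theta,k}$.

**Lemma A.4.** $\overline W(P_y,P_{y'})\le\|y-y'\|_*+\varepsilon_K|D_\theta^{-1/2}(y-y')|$.

*Proof.* Let the two lists share $N\min(y_k,y_k')$ curves of class $k$. Match the remaining curves by an optimal transport plan between $N(y-y')_+$ and $N(y-y')_-$ on the points $z_k$. The plan can be chosen integral, and its cost is $N\|y-y'\|_*$.

Put $\omega_k=\mathbb E_\theta[d(Z,z_k)\mid C_k]$. A matched pair from classes $k$ and $l$ has expected distance at most $\omega_k+d(z_k,z_l)+\omega_l$. Applying the same random permutation to both lists gives

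$$\overline W(P_y,P_{y'})\le\|y-y'\|_*+\sum_k|y_k-y_k'|\,\omega_k .$$

Conclude by Cauchy–Schwarz and $\sum_k\pi_k\omega_k^2\le\varepsilon_K^2$. ∎

**Lemma A.5.** *Let $\theta$ be interior to $\Theta$, let $f\in\mathcal L$, and put $\theta_{n,h}=\theta+h/\sqrt n$. For any possibly randomized estimators $\widehat\psi_n$ based on $Z^{(n)}$,*

$$\sup_{\mathcal I\subset\mathbb R^p\text{ finite}}\ \liminf_n\ \max_{h\in\mathcal I}\ \sqrt n\,\mathbb E_{\theta_{n,h}}\big|\widehat\psi_n-\mathbb E_{\theta_{n,h}}f\big|\ge c_0\tau_\theta(f).$$

This is the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) with absolute loss. It applies to the functional $\mathbb E_\theta f$ by Lemma A.1(b). Randomization is covered by adjoining an independent uniform variable to each observation.

## B Proofs of the Theorems

### B.1 Proof of Theorem 3.1

*Step 1 (lower bound).* By continuity of $\Psi$ we may take $\theta$ interior to $\Theta$. Fix $f\in\mathcal L$. Under $F_{\theta'}$ use the stable risk

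$$g(w)=\Big|\frac1N\sum_{i=1}^Nf(w_i)-\mathbb E_{\theta'}f\Big|.\tag{B.1}$$

Take $\theta'=\theta_{n,h}$ with $h$ fixed. Lemma A.1(a) gives Lindeberg's condition, and second moments are bounded, so $\sqrt n\,\mathbb Eg(Z^{(N)})\to c_0\sqrt\rho\,\sigma_\theta(f)$.

The mean of $f$ over $T_n(Z^{(n)})$ is an estimator to which Lemma A.5 applies. The lower limit in (a) is therefore at least $c_0\{\tau_\theta(f)-\sqrt\rho\,\sigma_\theta(f)\}$. Taking the supremum over $f$ proves (a).

For (b) and (c), let $t$ denote the limit of the tuning constant, $\sqrt\rho$ or $\rho$ respectively. Fix $K$ so large that Lemma A.2(c) applies and $I^K\succeq I/4$ on $\Theta^+$. In Steps 2–5 we work along any subsequence and under $F_{\theta_n}$, where $\theta_n\to\theta$ in $\Theta$. Put $\pi^n=\pi(\theta_n)$, and let $B,\Sigma,D,J$ denote values at $(\theta,t)$. Constants $M$ may depend on $K$ and $\rho$.

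*Step 2 (the estimator).* By the definition of $\widehat\theta$,

$$\mathrm{KL}(\widehat\pi\,\|\,\pi(\widehat\theta))\le\mathrm{KL}(\widehat\pi\,\|\,\pi^n)\le M|\widehat\pi-\pi^n|^2 .$$

Pinsker's inequality and Lemma A.2(c) give $|\widehat\theta-\theta_n|\le M|\widehat\pi-\pi^n|$. Thus $\sqrt n(\widehat\theta-\theta_n)$ is bounded in $L^2$.

With probability tending to one, $\widehat\theta$ is interior to $\Theta^+$ and solves $\dot\pi(\widehat\theta)^\top D_{\widehat\theta}^{-1}(\widehat\pi-\pi(\widehat\theta))=0$. Substitute $\pi(\widehat\theta)-\pi^n=(\dot\pi(\theta)+o_P(1))(\widehat\theta-\theta_n)$ and use $\sqrt n(\widehat\pi-\pi^n)\Rightarrow\mathcal N(0,\Sigma)$. This gives, jointly,

$$\sqrt n(\widehat\theta-\theta_n)\Rightarrow(I^K_\theta)^{-1/2}\xi,\qquad\sqrt n(\pi(\widehat\theta)-\pi^n)\Rightarrow B\xi.\tag{B.2}$$

*Step 3 (pooled frequencies).* The vector $q+\frac nm(q-\widehat\pi)$ converges in probability to $\pi(\theta)$, whose entries are positive. The fallback in Algorithm 1 therefore has probability tending to zero. Whether or not it is used,

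$$|a-\pi^n|\le M\big(|\widehat\pi-\pi^n|+|\zeta|/\sqrt n\big).$$

Let $\widehat a=(m_k/m)_k$, and let $\widehat q=\frac nN\widehat\pi+\frac mN\widehat a$ be the pooled class frequencies. Then $\sqrt n(\widehat q-\pi^n)$ is bounded in $L^2$, and without the fallback

$$\widehat q=q+\frac mN(\widehat a-a).$$

In the quota version the last term is $O(1/n)$. In the generator version, $\sqrt n$ times this term is asymptotically $\mathcal N(0,\rho(1-\rho)\Sigma)$, conditionally on $(Z^{(n)},\zeta)$. In both versions its limiting covariance equals $(\rho-t^2)\Sigma$. Adding the noise in $q$ and using (B.2),

$$\sqrt n(\widehat q-\pi^n)\Rightarrow B\xi+\eta,\qquad\eta\sim\mathcal N\big(0,\ \rho\Sigma-t^2\Sigma^{1/2}JJ^\top\Sigma^{1/2}\big),\tag{B.3}$$

with $\eta$ independent of $\xi$.

*Step 4 (coupling the counts).* Let $q'$ be the class frequencies of $N$ real curves. Then $\sqrt n(q'-\pi^n)\Rightarrow\mathcal N(0,\rho\Sigma)$, which is the law of $t\Sigma^{1/2}J\xi+\eta$. This variable differs from the limit in (B.3) by $(B-t\Sigma^{1/2}J)\xi$.

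Second moments are bounded, so both convergences hold in the Wasserstein-1 distance for the norm $\mathsf n(x)=\|x\|_*+\varepsilon_K|D^{-1/2}x|$. By the triangle inequality there are couplings of $\widehat q$ and $q'$ with

$$\limsup_n\sqrt n\,\mathbb E\,\mathsf n(\widehat q-q')\le\mathbb E\,\mathsf n\big((B-t\Sigma^{1/2}J)\xi\big).$$

The matrices $D^{-1/2}B$ and $D^{-1/2}\Sigma^{1/2}J$ have operator norm at most one, because $B^\top D^{-1}B=\mathrm{Id}$ and $\Sigma\preceq D$. Define $P_y$ at the parameter $\theta_n$, so that $\mathbb EP_{q'}=F_{\theta_n}^{\otimes N}$. Convexity of $\overline W$, Lemmas A.3 and A.4, and $D_{\theta_n}\to D$ now give

$$\limsup_n\sqrt n\,\overline W\big(\mathbb EP_{\widehat q},F_{\theta_n}^{\otimes N}\big)\le p\,c_0\Psi^K_\theta(t)+\frac pK+2\sqrt p\,\varepsilon_K.\tag{B.4}$$

*Step 5 (error within classes).* Condition on the class labels of the real curves, on $\zeta$, and on $(m_k)$. These determine $\widehat\theta$ and $\widehat q$, because the estimator uses only the labels. Given them, all $N$ curves are independent. A real curve of class $k$ has law $F_{\theta_n,k}$ and a synthetic one has law $F_{\widehat\theta,k}$. The law of the output is therefore within $\overline W$-distance $\mathbb ER_n$ of $\mathbb EP_{\widehat q}$, where

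$$R_n=\sum_k\frac{m_k}NW_1(F_{\widehat\theta,k},F_{\theta_n,k}).$$

Use the inequality $W_1(P,Q)\le\int d(z,z_k)\,d|P-Q|$. With $\omega_k$ as in Lemma A.4 at $\theta_n$, it gives

$$\pi_k(\widehat\theta)\,W_1(F_{\widehat\theta,k},F_{\theta_n,k})\le\int_{C_k}d(z,z_k)\,|r_{\widehat\theta}^2-r_{\theta_n}^2|\,d\mu+|\pi_k(\widehat\theta)-\pi^n_k|\,\omega_k .$$

Summing over $k$ and applying Cauchy–Schwarz to each term,

$$R_n\le\max_k\frac{m_k}{N\pi_k(\widehat\theta)}\cdot\varepsilon_K\Big\{2\|r_{\widehat\theta}-r_{\theta_n}\|+\big|D_{\theta_n}^{-1/2}(\pi(\widehat\theta)-\pi^n)\big|\Big\}.$$

The maximum is bounded by $M$ and converges in probability to $1-\rho$. Multiplied by $\sqrt n$, the term in braces is bounded in $L^2$, and by (B.2) it converges in law to

$$|I_\theta^{1/2}(I^K_\theta)^{-1/2}\xi|+|\xi|\le3|\xi| .$$

Hence $\limsup_n\sqrt n\,\mathbb ER_n\le3\sqrt p\,\varepsilon_K$.

*Step 6 (assembly).* Let $T^K_n$ be Algorithm 1 run with the points $z_1,\dots,z_K$. The subsequence and the points $\theta_n$ were arbitrary, and $\Theta$ is compact. So (B.4) and Step 5 give

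$$\limsup_n\sup_{\theta\in\Theta}\big\{\sqrt n\,\mathrm{Gr}(T_n^K,F_\theta)-p\,c_0\Psi_\theta(t)\big\}\le\gamma_K,$$

where

$$\gamma_K=p\,c_0\sup_\theta|\Psi^K_\theta(t)-\Psi_\theta(t)|+\frac pK+5\sqrt p\,\varepsilon_K .$$

By Lemma A.2, $\gamma_K\to0$. Choose an increasing sequence $n_K$ such that the supremum on the left is at most $\gamma_K+1/K$ for $n\ge n_K$. Any $K_n\to\infty$ with $n_{K_n}\le n$ then gives (b) and (c). Formula (3) combines (a) and (b). ∎

### B.2 Proof of Theorem 3.2

*Step 1 (slope of the profile).* Write

$$\frac{\Psi_\theta(t)}{1-t}=\sup_{f\in\mathcal L}\Big\{\sigma_\theta(f)-\frac{\sigma_\theta(f)-\tau_\theta(f)}{1-t}\Big\}.$$

We have $\tau_\theta(f)\le\sigma_\theta(f)$, with equality exactly when $f-\mathbb E_\theta f$ is a score. The ratio is therefore nonincreasing in $t$ and at least $\Lambda_\theta$.

A diagonal argument on the points $z_k$ and dominated convergence show that $\mathcal L$ is compact in $L^2(F_\theta)$. Let $f_t$ be a maximizer. The supremum is nonnegative, so $\sigma_\theta(f_t)-\tau_\theta(f_t)=O(1-t)$. Every limit point $f$ of $f_t$ as $t\uparrow1$ thus has $\tau_\theta(f)=\sigma_\theta(f)$. Since the ratio is at most $\sigma_\theta(f_t)$, its limit is at most $\Lambda_\theta$.

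*Step 2 (a).* By Step 1, $(1-t)\Lambda_\theta\le\Psi_\theta(t)\le(1-t)\Psi_\theta(0)$. Theorem 3.1 and $1-\sqrt\rho\ge(1-\rho)/2$ give

$$\tfrac12c_0(1-\rho)\sup_\theta\Lambda_\theta\le\mathcal A(\rho)\le\mathcal A^{\rm gen}(\rho)\le p\,c_0\max_\theta\Psi_\theta(\rho)\le p\,c_0(1-\rho)\max_\theta\Psi_\theta(0).$$

This proves the first case. If $\Lambda_\theta=0$ on $\Theta$, Dini's theorem gives $\max_\theta\Psi_\theta(\rho)=o(1-\rho)$, which proves the second.

*Step 3 (b).* For $f\in\mathcal L$ we have $W_1(\widetilde F,F_\theta)\ge|\int f\,d\widetilde F-\mathbb E_\theta f|$. Apply Lemma A.5 and take suprema over $f$ and interior $\theta$. By density, some bounded $f\in\mathcal L$ has $\tau_\theta(f)>0$, so $\Psi_\theta(0)>0$.

*Step 4 (c).* Fix such a bounded $f$ and write $\sigma=\sigma_\theta(f)$, $\tau=\tau_\theta(f)$. By efficiency, $\sqrt n$ times the error of the pooled mean of $f$ equals

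$$\frac1{\sqrt n}\sum_{i=1}^n\big\{\rho(f-\mathbb E_\theta f)+(1-\rho)\Pi_\theta f\big\}(Z_i)+\frac{\sqrt n}N\sum_{j=1}^m\Big\{f(\widetilde Z_j)-\int f\,d\widetilde F\Big\}+o_P(1).$$

The first term has variance $\tau^2+\rho^2(\sigma^2-\tau^2)$. Efficiency applied to $f$ and $f^2$ shows that $\operatorname{Var}_{\widetilde F}f\to\sigma^2$ in probability. The second term is thus asymptotically $\mathcal N(0,\rho(1-\rho)\sigma^2)$, conditionally on $Z^{(n)}$ and $\widetilde F$.

The sum is asymptotically normal with variance $\rho\sigma^2+(1-\rho^2)\tau^2$. The risk (B.1) and Fatou's lemma give

$$\liminf_n\sqrt n\,\mathrm{Gr}(T_n,F_\theta)\ge c_0\Big\{\sqrt{\rho\sigma^2+(1-\rho^2)\tau^2}-\sqrt\rho\,\sigma\Big\}\ge\frac{2c_0\tau^2}{3\sigma}(1-\rho).$$

The last step uses $\tau\le\sigma$ and $\sqrt{1+\rho-\rho^2}+\sqrt\rho\le\frac32(1+\rho)$. ∎

### B.3 Proof of Theorem 3.3

Put $t=\sqrt{n/N}$. By the Cameron–Martin formula, $Z^{(n)}$ has a sufficient statistic $\widehat\theta=\theta+\xi/\sqrt n$ with $\xi\sim\mathcal N(0,1)$.

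*Step 1 (upper bound).* Fix $v\in\mathcal B$, so that $C-v\otimes v\succeq0$. Independently draw $\eta\sim\mathcal N(0,C-v\otimes v)$ and $G_1,\dots,G_N\sim\mathcal N(0,C)$, and let $\bar G$ be the mean of the $G_i$. Output

$$Y_i=\widehat\theta u+N^{-1/2}\eta+G_i-\bar G,\qquad1\le i\le N .$$

Compare these with $Y_i'=\theta u+N^{-1/2}(\xi v+\eta)+G_i-\bar G$. The term $N^{-1/2}(\xi v+\eta)$ has the law of $\bar G$ and, like $\bar G$, is independent of the residuals $G_i-\bar G$. Hence the $Y_i'$ are i.i.d. from $F_\theta$. Since $Y_i-Y_i'=n^{-1/2}\xi(u-tv)$, the gap is at most $c_0n^{-1/2}\|u-tv\|$. Minimize over $v$.

*Step 2 (lower bound).* For $\|y\|\le1$, use (B.1) with $f=\langle y,\cdot\rangle$. The minimax absolute error for a normal mean with variance $1/n$ is $c_0/\sqrt n$. Every mechanism therefore has

$$\sup_\theta\mathbb E_\theta g(T(Z^{(n)}))\ge c_0|\langle y,u\rangle|/\sqrt n .$$

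For every $\theta$, $\mathbb E_\theta g(Z^{(N)})=c_0\|C^{1/2}y\|/\sqrt N$. Since $\|C^{1/2}y\|$ is the support function of $\mathcal B$,

$$A_{n,m}\ge\frac{c_0}{\sqrt n}\sup_{\|y\|\le1}\big\{\langle y,u\rangle-t\|C^{1/2}y\|\big\}=\frac{c_0}{\sqrt n}\operatorname{dist}_H(u,t\mathcal B).$$

*Step 3 (generation error).* The generator $F_{\widehat\theta}$ has expected error $c_0\|u\|/\sqrt n$. The normal-mean bound with $y=u/\|u\|$ shows that none does better. ∎

### B.4 Proof of Theorem 3.4

*Step 1 (upper bound).* Let $\widetilde F$ be the empirical law, and let $\Delta$ be the diameter of the compact set. Rounding to an $\varepsilon$-net gives $\mathbb EW_1(\widetilde F,F)\le2\varepsilon+\Delta\sqrt{M(\varepsilon)/n}$. Choose $\varepsilon\asymp(\log n)^{-\alpha}$ with $M(\varepsilon)\le\sqrt n$ and apply (1).

*Step 2 (a stable risk).* Keeping a uniformly random subset of the output does not increase the gap, so $A_{n,m}$ is nondecreasing in $m$. It therefore suffices to treat $m\le n$ and $N\ge3$.

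We use a random support, in the spirit of Axelrod et al. (2020). The compact set contains $N^4$ points at mutual distances at least $2\varepsilon$, with $\varepsilon\asymp(\log n)^{-\alpha}$. Let $F$ be uniform on a uniformly random subset $\mathcal S$ of $N^2$ of these points, and put

$$g(w)=\frac1N\sum_{x\in\mathcal S}\max_{i\le N}\big(\varepsilon-d(w_i,x)\big)_+ .$$

The open $\varepsilon$-balls around the points are disjoint. Moving $w_i$ to $w_i'$ can thus raise at most one summand, by at most $d(w_i,w_i')$. By symmetry, $g$ is stable.

*Step 3 (lower bound).* Let $\nu_l$ be the expected number of distinct values among $l$ draws from $F$. Then $\mathbb Eg(Z^{(N)})=\varepsilon\nu_N/N$. Each of the last $m$ draws is new with probability at least $1-1/N$, so $\nu_N-\nu_n\ge m(1-1/N)$.

For any mechanism, the observed points contribute at most $\varepsilon\nu_n/N$ to the expectation of $g$. Given the sample and the output, an unobserved point lies in $\mathcal S$ with probability at most $N^{-2}$. The output meets at most $N$ balls, so unobserved points contribute at most $\varepsilon/N^2$. Averaging over $\mathcal S$,

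$$A_{n,m}\ge\frac\varepsilon N\Big\{m\Big(1-\frac1N\Big)-\frac1N\Big\}\ge\frac{\varepsilon m}{3N}.\qquad∎$$

## C Proofs for Section 4

### C.1 Proof of Corollary 4.1

Here $u(s)=s$, and $\mathcal B$ consists of the absolutely continuous $v$ with $v(0)=0$ and $\|v'\|\le1$. For $\beta>0$ put

$$v_\beta(s)=s-\beta\,\frac{\sinh(s/\beta)}{\cosh(1/\beta)}.$$

This function solves $v-\beta^2v''=u$ with $v(0)=v'(1)=0$. It therefore minimizes $\|u-v\|^2+\beta^2\|v'\|^2$ subject to $v(0)=0$, and so is the point of $\|v_\beta'\|\,\mathcal B$ nearest to $u$. Direct integration gives, as $\beta\to0$,

$$1-\|v_\beta'\|^2=\tfrac32\beta\tanh\tfrac1\beta-\tfrac12\operatorname{sech}^2\tfrac1\beta\sim\tfrac32\beta,$$

$$\|u-v_\beta\|^2=\tfrac12\beta^2\big(\beta\tanh\tfrac1\beta-\operatorname{sech}^2\tfrac1\beta\big)\sim\tfrac12\beta^3 .$$

Choose $\beta\sim2m/(3N)$ so that the first expression equals $m/N$. The squared distance is then asymptotic to $\frac4{27}(m/N)^3$. Apply Theorem 3.3, noting that $\|u\|^2=1/3$. ∎

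### C.2 Proof of Corollary 4.2

We use the following bound. Suppose that a score $S$ of unit variance splits as $S'+S''$, where $S'$ is centered with standard deviation at most $t$. By Cauchy–Schwarz,

$$\mathbb E_\theta[fS]-t\,\sigma_\theta(f)\le\mathbb E_\theta[fS''].\tag{C.1}$$

This controls $\Psi_\theta(t)$, because $\tau_\theta(f)$ is the maximum of $\mathbb E_\theta[fS]$ over scores of unit variance.

*Step 1 (regularity).* With $\mu$ the Wiener measure, Girsanov's theorem gives

$$r_\theta=\exp\Big\{\frac12\int_0^1\theta^\top b(X_s)\,dX_s-\frac14\int_0^1(\theta^\top b(X_s))^2\,ds\Big\}.$$

Since $b$ is bounded, the stochastic integral has all exponential moments. This gives the differentiability and moment conditions of Assumption 3.1.

The score is $\int_0^1b(X_s)\,dW_s$. Its covariance is nonsingular, because $X_s$ has full support for $s>0$ and the $b_l$ are linearly independent. Injectivity follows from $\mathrm{KL}(F_\theta\|F_{\theta'})=\frac12(\theta-\theta')^\top I_\theta(\theta-\theta')$.

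Fix a score $S=\int_0^1\phi(X_s)\,dW_s$ of unit variance, where $\phi=v^\top b$. By compactness, the constants $c,M>0$ below can be chosen uniformly in $\theta\in\Theta$ and $v$. In particular, $\mathbb E_\theta\phi(X_s)^2\ge c$ for $s\in[1/2,1]$.

*Step 2 (upper bound).* For $t$ near one, split the integral defining $S$ at time $1-\delta$, with $\delta=2(1-t)/c$. The first part $S'$ has variance at most $1-c\delta\le t^2$.

The second part $S''$ is the score at $h=0$ for adding $h\phi(X_s)$ to the drift on $[1-\delta,1]$. Drive the perturbed and unperturbed equations by the same Brownian motion. The paths agree until time $1-\delta$, and by Gronwall's inequality they differ by at most $M|h|\delta$ afterwards. Their $L^2$ distance is at most $M|h|\delta^{3/2}$.

Differentiating at $h=0$ gives $\mathbb E_\theta[fS'']\le M\delta^{3/2}$ for all $f\in\mathcal L$. By (C.1), $\Psi_\theta(t)\lesssim(1-t)^{3/2}$.

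*Step 3 (lower bound).* Let $\Phi(x)=\int_0^x\phi$ and $\gamma=\frac12\phi'+\phi\,\theta^\top b$. Both functions are Lipschitz, and Itô's formula gives $S=\Phi(X_1)-\int_0^1\gamma(X_s)\,ds$. Define

$$f_\delta(x)=\frac1\delta\int_{1-\delta}^1\Phi(x_s)\,ds-\int_0^1\gamma(x_s)\,ds .$$

This function is $M\delta^{-1/2}$-Lipschitz on $L^2([0,1])$, and $\mathbb E_\theta(f_\delta-S)^2\le M\delta$. Write $\sigma=\sigma_\theta(f_\delta)$ and $\tau=\tau_\theta(f_\delta)$. For small $\delta$ we have $\sigma\ge\tau\ge1/2$ and $\sigma^2-\tau^2\le M\delta$. Hence

$$\tau-t\sigma=(1-t)\sigma-(\sigma-\tau)\ge\tfrac12(1-t)-M\delta .$$

Take $\delta=(1-t)/(4M)$ and normalize $f_\delta$ to lie in $\mathcal L$. This gives $\Psi_\theta(t)\gtrsim(1-t)^{3/2}$. Theorem 3.1 completes the proof. ∎

### C.3 Proof of Corollary 4.3

Write $Z=e^\theta\sum_{i\le L}\sqrt{\lambda_i}\,\xi_ie_i$, where the $e_i$ are the eigenfunctions and the $\xi_i$ are independent standard normal variables. The scores of unit variance are $\pm(2L)^{-1/2}\sum_{i\le L}(\xi_i^2-1)$.

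Let $S'$ collect the terms with $i\le\rho L$, so that its variance is at most $\rho$. Up to sign, $\sqrt{2L}\,S''$ is the score at $h=0$ for multiplying the remaining coordinates by $e^h$. This perturbation moves $Z$ by at most $|e^h-1|\,e^\theta(\sum_{i>\rho L}\lambda_i)^{1/2}$ in expectation. By (C.1),

$$\Psi_\theta(\sqrt\rho)\le\frac{e^\theta}{\sqrt{2L}}\Big(\sum_{i>\rho L}\lambda_i\Big)^{1/2}.$$

Taking $f(z)=\|z\|-\|z_1\|$ gives

$$\Psi_\theta(0)\ge\frac{\mathbb E_\theta\|Z\|}{\sqrt{2L}}\ge\frac{c_0e^\theta\sqrt{\lambda_1}}{\sqrt{2L}}.$$

Dividing the two bounds proves the claim. ∎
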